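# Replacing Soft Cluster Structure by a Single Clustering, with Applications to Transduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that any random or soft clustering of size $k$ can be replaced by one partition into $\lceil(1+\varepsilon)k\rceil$ clusters, increasing the within-cluster variation of every function by a factor depending only on $\varepsilon$. Hence every learner which averages observed labels, such as label propagation, is matched in Gibbs risk, on all labelings at once, by one fixed clustering. We also show that every graph has a clustering which approximates all of its cuts as well as its multiway expansion allows, up to a sharp factor of $\log k$.

## 1 INTRODUCTION

In (Lever, 2010) the complexity of a function class is bounded through a clustering of its domain. Each hypothesis is split into its values at the cluster centers and a residual, and the same partition must serve the entire class. Part of the motivation is the argument of (Chapelle and Zien, 2005) that successful semi-supervised methods rely on the cluster assumption.

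The methods in question do not, however, use a partition. Label propagation assigns each point fractionally to many labeled points, and the assignment changes with every training sample. Such soft, random structure appears to be more powerful than a fixed partition, because an adversary cannot aim a labeling at the weak places of a partition which has not yet been drawn. We ask whether this is so. *Can soft or random cluster structure explain a family of functions which no single clustering of similar size explains?*

Up to constants, it cannot. Let $P_{\mathcal C}$ average a function over the clusters of $\mathcal C$. We prove (Theorem 3.4) that for every symmetric doubly stochastic matrix $Q$ there is a clustering with

$$|\mathcal C|\le\lceil(1+\varepsilon)\operatorname{tr}Q^2\rceil,\qquad I-P_{\mathcal C}\preceq O(\varepsilon^{-4})\,(I-Q).$$

The loss does not depend on the number of points, clusters or functions, and the construction is efficient. Without extra clusters the loss can be as large as the number of clusters. One consequence is a constant-factor bicriteria approximation for clustering in the spectral norm.

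In transduction this makes a version of the argument of Chapelle and Zien into a theorem. For any learner which averages $m$ labels there is one partition, with about $m$ clusters, such that every labeling learned with small Gibbs risk is nearly constant on its clusters (Theorem 4.1).

We finally treat binary classifiers with small graph cut, the main example of (Lever, 2010). On every graph, copying one label per cluster of a fixed clustering is competitive with all learners, adaptive or not, up to a logarithm of the label budget. On planar graphs the loss is constant. The underlying structural bound (Theorem 5.2) loses a factor $\log k$, which is optimal, where the known partitions into expanders lose a power of $k$.

## 2 PRELIMINARIES

The domain is $\mathcal X=\{1,\dots,n\}$, and functions on it are vectors $h\in\mathbb R^n$. We write $e_i$ for the standard basis, $\mathbf 1_S$ for the indicator of $S$, and $\preceq$ for the positive semi-definite order. Throughout, $\varepsilon\in(0,1]$ and $c_0:=5\cdot10^5$. We have not optimized constants.

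**Definition** A *clustering* is a partition $\mathcal C=\{\mathcal C_1,\mathcal C_2,\dots\}$ of $\mathcal X$. The orthogonal projection $P_{\mathcal C}$ replaces a function by its mean on each cluster. The *variation* of $h$ is
$$V_{\mathcal C}(h):=\|h-P_{\mathcal C}h\|^2=h^\top(I-P_{\mathcal C})h .$$

Note that $V_{\mathcal C}(h)\le\|h-g\|^2$ for every $g$ which is constant on clusters.

**Definition** The *cluster learner* of $\mathcal C$ requests the label of a uniformly random point in each cluster and copies it to the cluster. Its expected fraction of mistakes on $y\in\{-1,1\}^n$ is denoted $\mathrm{risk}_{\mathcal C}(y)$.

If $p_l$ is the fraction of positive labels in $\mathcal C_l$, then
$$\mathrm{risk}_{\mathcal C}(y)=\frac1n\sum_l2|\mathcal C_l|\,p_l(1-p_l)=\frac{V_{\mathcal C}(y)}{2n}.\tag{1}$$
This lies between one and two times the fraction of labels which must be changed to make $y$ constant on clusters.

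We need two standard facts about matrices $N\succ0$ and $F\succeq0$. Convexity of $N\mapsto\operatorname{tr}N^{-1}$ gives
$$\operatorname{tr}\big((N+F)^{-2}F\big)\le\operatorname{tr}N^{-1}-\operatorname{tr}(N+F)^{-1}\le\operatorname{tr}(N^{-2}F).\tag{2}$$
If $\operatorname{tr}(N^{-1}F)<1$, then $N-F\succ0$ and
$$\operatorname{tr}(N-F)^{-1}\le\operatorname{tr}N^{-1}+\frac{\operatorname{tr}(N^{-2}F)}{1-\operatorname{tr}(N^{-1}F)}.\tag{3}$$
This follows from $(I-Z)^{-1}\preceq I+Z/(1-\operatorname{tr}Z)$ for $Z=N^{-1/2}FN^{-1/2}$.

## 3 RELATING SOFT AND HARD CLUSTER STRUCTURE

**Definition** A *soft clustering* is a symmetric $n\times n$ matrix $Q$ with nonnegative entries and unit row sums. Its *size* is $\operatorname{tr}Q^2=\sum_{i,j}Q_{ij}^2\ge1$, and
$$V_Q(h):=h^\top(I-Q)h=\frac12\sum_{i,j}Q_{ij}(h_i-h_j)^2 .$$

The soft clusterings of size at most $k$ form a compact convex set.

### 3.1 EXAMPLES

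1. **Random clusterings.** The matrix $P_{\mathcal C}$ is a soft clustering of size $|\mathcal C|$. If $\mathcal C$ is random, then $Q=\mathbb EP_{\mathcal C}$ has size at most $\mathbb E|\mathcal C|$ by convexity, and $V_Q(h)=\mathbb EV_{\mathcal C}(h)$.

2. **The semidefinite relaxation of $k$-means.** The feasible points of the relaxation of (Peng and Wei, 2007) are the positive semi-definite soft clusterings of trace $k$. Their eigenvalues lie in $[0,1]$, so their size is at most $k$.

3. **Diffusion on a graph.** If $L$ is a graph Laplacian, then $Q=e^{-tL/2}$ has size $\operatorname{tr}e^{-tL}$, and $V_Q(h)\le\frac t2h^\top Lh$.

### 3.2 ROUNDING A SOFT CLUSTERING

Fix a soft clustering $Q$ of size at most $k$, where $k$ need not be an integer, and put $\eta:=\varepsilon/4$. We regard each column $q_a$ of $Q$ as a candidate center, at which $h$ has the value $q_a^\top h$. Define
$$B:=Q^2,\qquad D:=I-B,\qquad E_a:=\sum_iQ_{ia}(e_i-q_a)(e_i-q_a)^\top=\operatorname{diag}(q_a)-q_aq_a^\top .$$
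Then $B$ is doubly stochastic, $0\preceq B\preceq I$, and
$$\sum_aq_aq_a^\top=B,\qquad\sum_aE_a=D,\qquad D\preceq2(I-Q).\tag{4}$$

Let $\mathcal U$ be the span of the eigenvectors of $B$ with eigenvalue above $\frac12$. Its dimension is at most $2k$, since $\operatorname{tr}B\le k$. Let $J$ be the $n\times r$ matrix whose columns are orthogonal eigenvectors for the eigenvalues in $(\frac12,1)$, scaled so that $J^\top DJ=I_r$. Thus $r\le2k$ and $\mathcal U=\ker D\oplus\operatorname{range}J$. Put $F_a:=J^\top E_aJ$, so that $\sum_aF_a=I_r$. When $r=0$, statements about $r\times r$ matrices are vacuous.

We select a few centers, route each point to a random selected center, and then remove the randomness.

The first step uses the barrier method of (Batson et al., 2012). It combines known variants: two different families of matrices (Boutsidis et al., 2014), summands of higher rank (de Carli Silva et al., 2016), and a trace in place of the dimension (Cohen et al., 2016).

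**Lemma 3.1.** *There are weights $w_a\ge0$, at most $\lceil(1+\eta)^2k\rceil$ of them nonzero, such that*
$$(1+\eta)D+\sum_aw_aq_aq_a^\top\succeq\eta I,\qquad\sum_aw_aF_a\preceq\frac{10}\eta I_r.\tag{5}$$

**Proof** Let $\delta:=1/((1+\eta)k)$ and $\delta':=2/(\eta k)$. We start from $w=0$ and increase one weight in each step. After $t$ steps put
$$M:=I-t\delta B+\sum_aw_aq_aq_a^\top,\qquad N:=\Big(\frac4\eta+t\delta'\Big)I_r-\sum_aw_aF_a .$$
We maintain $M\succ0$, $N\succ0$, $\operatorname{tr}(BM^{-1})\le k$ and $\operatorname{tr}N^{-1}\le\eta k/2$. All four hold at $t=0$.

Let $z_i\geq 0$ be the eigenvalues of $BM^{-1}$. Since $\sum z_i\le k<1/\delta$, the matrix $M_1:=M-\delta B$ is positive definite. The eigenvalues of $BM_1^{-1}$ are $z_i'=z_i/(1-\delta z_i)=z_i+\delta z_iz_i'$. Put $\Delta:=\sum(z_i'-z_i)=\delta\sum z_iz_i'>0$ and
$$l_a:=\frac{q_a^\top M_1^{-1}BM_1^{-1}q_a}{\Delta}-q_a^\top M_1^{-1}q_a .$$
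If $l_a>0$, the Sherman–Morrison formula gives
$$\operatorname{tr}\big(B(M_1+q_aq_a^\top/l_a)^{-1}\big)=\operatorname{tr}(BM_1^{-1})-\Delta=\operatorname{tr}(BM^{-1}).$$
By Cauchy–Schwarz and $\delta k<1$,
$$\sum z_i'^2=\sum z_iz_i'+\delta\sum z_iz_i'^2\ge\frac\Delta\delta+\frac{\Delta^2}{\delta k}\ge\frac\Delta\delta+\Delta^2 .$$
Since $\sum z_i'\le k+\Delta$, we obtain from (4)
$$\sum_al_a=\frac1\Delta\sum z_i'^2-\sum z_i'\ge\frac1\delta-k=\eta k .$$

Next let $N_1:=N+\delta'I_r$. By (2), $\operatorname{tr}N_1^{-1}\le\operatorname{tr}N^{-1}-\delta'\operatorname{tr}N_1^{-2}$. Put
$$u_a:=\frac{\operatorname{tr}(N_1^{-2}F_a)}{\delta'\operatorname{tr}N_1^{-2}}+\operatorname{tr}(N_1^{-1}F_a),$$
with $u_a:=0$ if $r=0$. Then $\sum_au_a\le1/\delta'+\operatorname{tr}N_1^{-1}<\eta k$, so some $a$ has $l_a>u_a\ge0$. Increase $w_a$ by $1/l_a$. The conditions on $M$ are preserved, as shown above. By (3), $N_1-F_a/l_a\succ0$ and
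$$\operatorname{tr}(N_1-F_a/l_a)^{-1}\le\operatorname{tr}N_1^{-1}+\delta'\operatorname{tr}N_1^{-2}\le\operatorname{tr}N^{-1}.$$

Stop at $t=\lceil(1+\eta)^2k\rceil\le3k$. Then $t\delta\ge1+\eta$, and $I-(1+\eta)B=(1+\eta)D-\eta I$, so $M\succ0$ gives the first claim. Since $t\delta'\le6/\eta$, $N\succ0$ gives the second. □

The selected columns may vanish on many points, so these points cannot be assigned to them directly. The first inequality in (5) provides routes along which every point reaches a center.

**Lemma 3.2.** *Each point $i$ can be given a random center $a(i)$, with $w_{a(i)}>0$, so that for all $h\in\mathbb R^n$,*
$$\sum_i\mathbb E\big(h_i-q_{a(i)}^\top h\big)^2\le\frac{10}{\eta^2}h^\top Dh+\frac8{\eta^2}\sum_aw_ah^\top E_ah.\tag{6}$$

**Proof** Let $\nu:=\sum_aw_aq_a$. We evaluate the first inequality of (5) at $\mathbf 1_S$ and use $0\le q_a^\top\mathbf 1_S\le1$. This gives, for every $S\subseteq\mathcal X$,
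$$|S|\le\frac{1+\eta}\eta\sum_{i\in S,\,j\notin S}B_{ij}+\frac1\eta\sum_{i\in S}\nu_i .$$
By the max-flow min-cut theorem, one unit can be sent from every point to a common sink, with flows $0\le f_{ij}\le\frac{1+\eta}\eta B_{ij}$ between points and $0\le g_i\le\nu_i/\eta$ into the sink. After cancelling opposite flows, $f_{ij}f_{ji}=0$. The flow through $i$ is
$$t_i:=1+\sum_jf_{ji}=g_i+\sum_jf_{ij}\le2+\frac1\eta\le\frac2\eta .$$

Consider the walk which moves from $i$ to $j$ with probability $T_{ij}:=f_{ij}/t_i$ and stops with probability $g_i/t_i$. On stopping at $i$ it selects center $a$ with probability $w_aQ_{ia}/\nu_i$. Let $a(i)$ be the center selected by the walk started at $i$.

Put $\theta:=(1-\eta/4)^{-1}$. Since $t^\top T=t^\top-\mathbf 1^\top$, we have, entrywise,
$$t^\top(I-\theta T)=\theta\Big(\mathbf 1-\frac\eta4t\Big)^{\!\top}\ge\frac12\mathbf 1^\top .$$
Multiplying on the right by $(\theta T)^s$ and summing over $s$ gives
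$$\sum_{s\ge0}\theta^s\,\mathbf 1^\top T^s\le2t^\top.\tag{7}$$
The $j$th entry of $\mathbf 1^\top T^s$ is the expected number of the $n$ walks which are at $j$ at time $s$. In particular every walk stops almost surely.

Write $h_i-q_{a(i)}^\top h=\sum_s\xi_s$, where $\xi_s$ is the decrease of $h$ in step $s$, and the last step goes to the selected center. By Cauchy–Schwarz,
$$\Big(\sum_s\xi_s\Big)^2\le\sum_{s\geq 0}\theta^{-s}\sum_s\theta^s\xi_s^2=\frac4\eta\sum_s\theta^s\xi_s^2 .$$
By (7), the left side of (6) is therefore at most
$$\frac8\eta\bigg(\sum_{i,j}f_{ij}(h_i-h_j)^2+\sum_{i:\nu_i>0}\frac{g_i}{\nu_i}\sum_aw_aQ_{ia}(h_i-q_a^\top h)^2\bigg).$$
The first sum is at most $\frac{1+\eta}\eta h^\top Dh$, and the second is at most $\frac1\eta\sum_aw_ah^\top E_ah$. Finally, $8(1+\eta)\le10$. □

The existence statement in the next lemma can be deduced from (Marcus et al., 2015). Since we allow exceptions, a short greedy argument suffices, and it gives an algorithm.

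**Lemma 3.3.** *Let $v_1,\dots,v_n$ be finitely supported random vectors in $\mathbb R^r$ with $\sum_i\mathbb Ev_iv_i^\top\preceq I$, and let $s>0$. All but at most $s$ of the vectors can be fixed at values in their supports so that*
$$\sum_{i\text{ fixed}}v_iv_i^\top\preceq\Big(5+\frac{4r}s\Big)I .$$

**Proof** Assume $r\ge1$. Put $G_i:=\mathbb Ev_iv_i^\top$ and
$$N:=bI-\sum_{i\text{ fixed}}v_iv_i^\top-\sum_{i\text{ free}}G_i .$$
Initially every vector is free and $b=1+4r/s$, so $N\succ0$ and $\operatorname{tr}N^{-1}\le s/4$. We maintain both properties.

Suppose $j>s$ vectors are free. Increase $b$ by $\delta:=2s/j^2$ and put $N_1:=N+\delta I$. Since $\sum G_i\preceq I$, some free $i$ satisfies
$$\frac{\operatorname{tr}(N_1^{-1}G_i)}{\operatorname{tr}N_1^{-1}}+\frac{\operatorname{tr}(N_1^{-2}G_i)}{\operatorname{tr}N_1^{-2}}\le\frac2j .$$
Let $N_2:=N_1+G_i$, $\alpha:=\operatorname{tr}(N_2^{-1}G_i)$ and $\beta:=\operatorname{tr}(N_2^{-2}G_i)$. Then $\alpha\le s/(2j)<\frac12$ and, by (2),
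$$\beta\le\operatorname{tr}N_1^{-1}-\operatorname{tr}N_2^{-1}\le\frac2j\operatorname{tr}N_1^{-2}.$$

Some value $v$ of $v_i$ satisfies
$$(1-\alpha)\,v^\top N_2^{-2}v\le\beta\,(1-v^\top N_2^{-1}v),$$
because the two sides have equal expectations. This forces $v^\top N_2^{-1}v<1$, since the left side is positive unless $v=0$. Fix $v_i=v$. By (3), the new matrix $N_2-vv^\top$ is positive definite, and
$$\operatorname{tr}(N_2-vv^\top)^{-1}\le\operatorname{tr}N_2^{-1}+\frac\beta{1-\alpha}\le\operatorname{tr}N_1^{-1}+\frac{\alpha\beta}{1-\alpha}\le\operatorname{tr}N_1^{-1}+\delta\operatorname{tr}N_1^{-2}.$$
By (2) this is at most $\operatorname{tr}N^{-1}$.

When at most $s$ vectors remain free, $b$ has increased by at most $\sum_{j>s}2s/j^2\le4$. □

We can now answer the question of the introduction.

**Theorem 3.4.** *For every soft clustering $Q$ of size at most $k$ there is a clustering $\mathcal C$ with $|\mathcal C|\le\lceil(1+\varepsilon)k\rceil$ such that, simultaneously for all $h\in\mathbb R^n$,*
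$$V_{\mathcal C}(h)\le c_0\,\varepsilon^{-4}\,V_Q(h).$$

**Proof** Take the random centers of Lemma 3.2. If $h\in\ker D$, the right side of (6) vanishes, because $0\preceq E_a\preceq D$. For such $h$ we thus have $h_i=q_a^\top h$ for every $a$ in the support of $a(i)$.

Let $v_i:=J^\top(e_i-q_{a(i)})$. By (5) and (6),
$$\sum_i\mathbb Ev_iv_i^\top\preceq(10\eta^{-2}+80\eta^{-3})I\preceq83\eta^{-3}I .$$
Apply Lemma 3.3, after rescaling, with $s=\eta k$. Since $5+4r/s\le10/\eta$, this fixes centers for all but $\lfloor\eta k\rfloor$ or fewer points, with $\sum_{i\text{ fixed}}v_iv_i^\top\preceq830\eta^{-4}I$.

Group the fixed points by their centers and make each remaining point a singleton. The number of clusters is at most
$$\lceil(1+\eta)^2k\rceil+\lfloor\eta k\rfloor\le\lceil(1+\varepsilon)k\rceil .$$

For $h=h_0+Jz\in\mathcal U$, with $h_0\in\ker D$, we have $h^\top Dh=\|z\|^2$ and
$$V_{\mathcal C}(h)\le\sum_{i\text{ fixed}}(h_i-q_{a(i)}^\top h)^2=\sum_{i\text{ fixed}}(v_i^\top z)^2\le830\eta^{-4}h^\top Dh .$$
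For $h\perp\mathcal U$ we have $V_{\mathcal C}(h)\le\|h\|^2\le2h^\top Dh$. Now $\sqrt{V_{\mathcal C}}$ is a seminorm, and $D$ preserves $\mathcal U$ and $\mathcal U^\perp$. The triangle and Cauchy–Schwarz inequalities therefore give
$$V_{\mathcal C}(h)\le(830\eta^{-4}+2)\,h^\top Dh$$
for every $h$. The result follows from (4) and $\eta=\varepsilon/4$. □

The construction is deterministic. It uses one eigendecomposition, one maximum flow, a linear system for the laws of the $a(i)$, and polynomially many further arithmetic operations.

The additional clusters cannot be dispensed with.

**Proposition 3.5.** *For all integers $\ell\ge k\ge1$ there is a random clustering with exactly $k$ clusters, and mean projection $Q$, such that every $\mathcal C$ with $|\mathcal C|\le\ell$ has*
$$V_{\mathcal C}(h)=\frac{\ell}{\ell-k+1}V_Q(h)>0\quad\text{for some }h .$$

**Proof** Take $n=\ell+1$ and a uniformly random partition into $k$ clusters. By symmetry and $\operatorname{tr}Q=k$,
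$$I-Q=\frac{n-k}{n-1}\Big(I-\frac1n\mathbf 1\mathbf 1^\top\Big).$$
Some two points $i,j$ share a cluster of $\mathcal C$. Take $h=e_i-e_j$. □

So the loss can be $k$ with $k$ clusters, and for large $k$ it can be of order $1/\varepsilon$ with $\lceil(1+\varepsilon)k\rceil$ clusters. We have not determined the best exponent of $1/\varepsilon$, which lies between 1 and 4.

### 3.3 A MINIMAX PRINCIPLE FOR CLUSTERINGS

A prior $\pi$ on a class $\mathcal H$ induces the Euclidean distance $(\mathbb E_\pi(h_i-h_j)^2)^{1/2}$ on $\mathcal X$, and $\mathbb E_\pi V_{\mathcal C}(h)$ is the $k$-means cost of $\mathcal C$ in that distance. To find one clustering for the whole class, it is enough to solve each of these $k$-means problems separately.

**Corollary 3.6.** *Let $\mathcal H\subseteq\mathbb R^n$ and $F:\mathcal H\to\mathbb R_{\ge0}$ be arbitrary. Suppose that for each finitely supported prior $\pi$ on $\mathcal H$, some soft clustering $Q$ of size at most $k$ has $\mathbb E_\pi V_Q(h)\le\mathbb E_\pi F(h)$. Then one clustering with $|\mathcal C|\le\lceil(1+\varepsilon)k\rceil$ has $V_{\mathcal C}(h)\le c_0\varepsilon^{-4}F(h)$ for all $h\in\mathcal H$.*

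**Proof** The quantity $\mathbb E_\pi[V_Q(h)-F(h)]$ is affine in each of $\pi$ and $Q$. By the minimax theorem, each finite subset of $\mathcal H$ admits a $Q$ of size at most $k$ with $V_Q\le F$ on that subset. By compactness one $Q$ serves all of $\mathcal H$. Apply Theorem 3.4. □

#### 3.3.1 Comparison

Let the points be the rows $x_i$ of a matrix $X$, and let $c(x_i)$ be the centroid of the cluster of $x_i$. For linear functions with the Euclidean norm, the structural quantity in (Lever, 2010, Theorem 3.2) is
$$\rho(\mathcal C)=\frac1n\sum_i\sup_{\|w\|\le1}\langle w,x_i-c(x_i)\rangle^2=\frac1n\|X-P_{\mathcal C}X\|_F^2 .$$
This lets a different hypothesis act at each point. To measure how well the clustering explains each single hypothesis, we exchange the sum and the supremum:
$$\omega(\mathcal C):=\sup_{\|w\|\le1}\frac1n\sum_i\langle w,x_i-c(x_i)\rangle^2=\frac1n\|X-P_{\mathcal C}X\|_{\mathrm{op}}^2 .$$

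**Corollary 3.7.** *For any $X$, one semidefinite program followed by the rounding above yields a clustering with $|\mathcal C|\le\lceil(1+\varepsilon)k\rceil$ and*
$$\omega(\mathcal C)\le c_0\varepsilon^{-4}\min_{|\mathcal C'|\le k}\omega(\mathcal C').$$

**Proof** Minimize $s$ over soft clusterings of size at most $k$, subject to $X^\top(I-Q)X\preceq nsI$. Each pair $(P_{\mathcal C'},\omega(\mathcal C'))$ with $|\mathcal C'|\le k$ is feasible. Round an optimal $Q$ by Theorem 3.4. □

The spectral norm of $X-P_{\mathcal C}X$ is central to (Kumar and Kannan, 2010), where a clustering is recovered under a separation condition. When $X$ has $k$ orthonormal columns, (Sinop, 2016) finds exactly $k$ clusters with spectral error $O(\sqrt{\mathrm{OPT}})$, where $\mathrm{OPT}\le1$ is the optimum. Corollary 3.7 uses slightly more clusters, but it has a constant ratio and makes no assumption on $X$. We know of no earlier guarantee of this kind.

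## 4 APPLICATION TO TRANSDUCTION

### 4.1 AVERAGING LEARNERS

**Definition** An *averaging learner with $m$ labels* is a random $n\times n$ matrix $W$ with nonnegative entries, unit row sums and at most $m$ nonzero columns. Its law may depend in any way on the unlabeled data, but not on the labels. It predicts $Wy$, and its *Gibbs risk* on $y\in\{-1,1\}^n$ is
$$\mathrm{risk}_W(y):=\frac1{2n}\mathbb E\|y-Wy\|_1=\frac1n\,\mathbb E\sum_{i,a}W_{ia}\mathbf 1[y_a\ne y_i].$$

The randomness includes the draw of the training sample $\mathcal S$. For the harmonic solution of (Zhu et al., 2003), $W_{ia}$ is the probability that a random walk from $i$ first meets $\mathcal S$ at $a$. Laplacian regularized least squares on a connected graph has $W=(I_{\mathcal S}+\lambda L)^{-1}I_{\mathcal S}$, where $I_{\mathcal S}=\operatorname{diag}(\mathbf 1_{\mathcal S})$. Nearest neighbor averages, smoothers with nonnegative kernels and cluster learners are further examples.

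**Theorem 4.1.** *For every averaging learner with $m$ labels there is a clustering with $|\mathcal C|\le\lceil(1+\varepsilon)m\rceil$ such that, simultaneously for all $y\in\{-1,1\}^n$,*
$$\mathrm{risk}_{\mathcal C}(y)\le2c_0\,\varepsilon^{-4}\,\mathrm{risk}_W(y).$$

**Proof** Draw $W$, and for each $i$ draw $a(i)$ from the $i$th row of $W$. Grouping points by $a(i)$ gives a random clustering $\mathcal C'$ with at most $m$ clusters, whose law does not depend on $y$. It satisfies
$$\mathbb EV_{\mathcal C'}(y)\le\mathbb E\sum_i(y_i-y_{a(i)})^2=4n\,\mathrm{risk}_W(y).$$
Apply Theorem 3.4 to $Q=\mathbb EP_{\mathcal C'}$ and use (1). □

The clustering depends neither on the labeling nor on the realized sample. To assume that an averaging learner will have small Gibbs risk is therefore to assume that the labels nearly respect one specific partition.

### 4.2 ANALYSIS ON THE HYPERCUBE

The following example shows why Theorem 4.1 needs its hypotheses. We use it again in Section 5.

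**Lemma 4.2.** *Let $\mathcal X=\{-1,1\}^d$ and $|\mathcal C|\le2^{d/2}$. Then some coordinate labeling $y(x)=x_j$ has $\mathrm{risk}_{\mathcal C}(y)\ge\frac18$.*

**Proof** Given its cluster, a uniform point has conditional entropy at least $d/2$ bits. So some coordinate has conditional entropy at least $\frac12$. The binary entropy of $p$ is at most $\sqrt{4p(1-p)}$. By Jensen's inequality, the size-weighted mean of $4p_l(1-p_l)$ for this coordinate is at least $\frac14$. Now use (1). □

Let $d$ be a power of two, and label the $2d$ rows of a Hadamard matrix and its negative. The signed weights $W_{xa}=(1+\langle x,a\rangle)/(2d)$ recover every coordinate labeling exactly. The nonnegative weights $W_{xa}=(1+\langle x,a\rangle/d)/(2d)$ predict $x_j/d$, which always has the correct sign. By Lemma 4.2, a clustering needs exponentially many clusters to match either. Thus Theorem 4.1 fails for signed weights, and it fails if the Gibbs risk is replaced by the error of $\operatorname{sgn}(Wy)$.

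## 5 APPLICATION TO CLASSIFIERS WITH SMALL GRAPH CUT

Let $\mathcal G$ be a connected graph on $\mathcal X$ with edge weights $A_{ij}$. We write $\mathrm{cut}(S)$ for the weight of the edges leaving $S$, and $\mathrm{cut}(y)$ for the weight of the edges whose ends are labeled differently.

**Definition** The *$k$-way expansion* is
$$\varphi_k:=\min_{S_1,\dots,S_k}\max_l\frac{\mathrm{cut}(S_l)}{|S_l|},$$
where the sets are nonempty and disjoint.

### 5.1 ONE CLUSTERING FOR ALL CUTS

By Corollary 3.6 we may treat one prior at a time. The soft clustering we use is a least-squares doubly stochastic normalization, as in (Zass and Shashua, 2006). Its dual variables play the role of the radii of (Mettu and Plaxton, 2003).

**Lemma 5.1.** *Let $K>1$, and let $d\le1$ be a pseudometric on $\mathcal X$ with more than $K$ classes of points at mutual distance zero. There are $f>0$ and radii $r_i>0$, with $|r_i-r_j|\le d_{ij}$ and $\sum_ir_i=Kf$, such that*
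$$Q_{ij}:=\frac{(r_i+r_j-d_{ij})_+}{2f}$$
*is a soft clustering of size at most $K$.*

**Proof** For each $f>0$, the convex function $\frac14\sum_{i,j}(r_i+r_j-d_{ij})_+^2-2f\sum_ir_i$ is coercive. Its minimizers are exactly the solutions of
$$\sum_j(r_i+r_j-d_{ij})_+=2f\quad\text{for all }i.\tag{8}$$
If $r_i>r_{i'}+d_{ii'}$, the sum for $i$ would strictly exceed the sum for $i'$. Hence $|r_i-r_j|\le d_{ij}$, and so $r_i+r_j-d_{ij}\le2r_i$. Together with (8), this gives $0<r_i\le f$.

The diagonal terms make the function strictly convex on the positive orthant. The solution is therefore unique and, being locally bounded, continuous in $f$.

For small $f$, the matrix $Q$ averages over the zero-distance classes, so $\sum_ir_i/f=\operatorname{tr}Q>K$. Summing (8) over $i$ and using $d\le1$ gives $\sum_ir_i/f\le1+n/(2f)$, which is below $K$ for large $f$. Choose $f$ with $\sum_ir_i=Kf$. Since $Q_{ij}\le r_i/f$ and the rows sum to one, $\sum_{i,j}Q_{ij}^2\le K$. □

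For graphs excluding a minor we use the following theorem (Klein et al., 1993; Fakcharoenphol and Talwar, 2003). For each graph $H$ there is a constant $b_H$ with this property. Given an $H$-minor-free graph with nonnegative edge lengths, and $R>0$, there is a random partition in which any two points of a part are at shortest-path distance at most $R$, and an edge of length $\ell$ is cut with probability at most $b_H\ell/R$.

**Theorem 5.2.** *For every $\mathcal G$ and every integer $1\le k<n$ there is a clustering with $|\mathcal C|\le\lceil(1+\varepsilon)k\rceil$ such that, simultaneously for all $y\in\{-1,1\}^n$,*
$$\mathrm{risk}_{\mathcal C}(y)\le c_\varepsilon\log(2k)\,\frac{\mathrm{cut}(y)}{n\,\varphi_{k+1}},\tag{9}$$
*where $c_\varepsilon$ depends only on $\varepsilon$. If $\mathcal G$ excludes a minor $H$, then $\log(2k)$ can be replaced by a constant depending only on $H$.*

The proof extracts sets of small expansion from a random partition, in the manner of (Lee et al., 2014). The partition uses the hashing of (Indyk and Motwani, 1998).

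**Proof** Put $\tau:=\varepsilon/3$, $\gamma:=\tau/6$ and $K:=(1+\tau)k$. Fix a prior $\pi$ on labelings, and let $d_{ij}:=\mathbb P_\pi(y_i\ne y_j)$. Then
$$\Lambda:=\mathbb E_\pi\mathrm{cut}(y)=\sum_{\{i,j\}}A_{ij}d_{ij}.$$
If $d$ has at most $K$ zero-distance classes, they form a clustering with expected variation zero. Otherwise take $Q$, $r$ and $f$ from Lemma 5.1. Since $d_{ij}\le r_i+r_j$ wherever $Q_{ij}>0$,
$$\mathbb E_\pi V_Q(y)=2\sum_{i,j}Q_{ij}d_{ij}\le4Kf.\tag{10}$$
It remains to bound $Kf$.

Say that $j$ is *near* $i$ if $d_{ij}\le\gamma r_j$. In that case $r_i+r_j-d_{ij}\ge2(1-\gamma)r_j$, so (8) gives
$$\sum_{j\text{ near }i}r_j\le\frac f{1-\gamma}.\tag{11}$$

*A random partition.* Let $\beta:=\gamma^{-1}\ln(K/\gamma)$. Draw $U$ uniformly from $[0,1)$, and let $\theta_i$ be the unique number in $(r_i/2,r_i]$ of the form $2^{U+z}$ with $z\in\mathbb Z$. For each value $\theta$ which occurs, draw a Poisson number of independent labelings from $\pi$, with mean $\beta/\theta$. Put $i$ and $j$ in the same piece if $\theta_i=\theta_j$ and each labeling drawn for that value agrees at $i$ and $j$. For a piece $S$, let $\theta_S$ be the common value and $r(S):=\sum_{i\in S}r_i$.

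*The pieces have small boundary.* Let $\bar r:=\max(r_i,r_j)$. Then
$$\mathbb P(\theta_i\ne\theta_j)=\min\{1,|\log_2(r_i/r_j)|\}\le\frac{2|r_i-r_j|}{\bar r}\le\frac{2d_{ij}}{\bar r},$$
and always $\theta_i+\theta_j\le2\bar r$. Given $\theta_i=\theta_j=\theta$, the points are separated with probability $1-e^{-\beta d_{ij}/\theta}\le\beta d_{ij}/\theta$. A separated edge contributes $A_{ij}(\theta_i+\theta_j)$ to the sum below, so
$$\mathbb E\sum_S\theta_S\,\mathrm{cut}(S)\le(4+2\beta)\Lambda.\tag{12}$$

*No $k$ pieces carry nearly all the weight.* If $j$ is not near $i$, the two share a piece with probability at most $e^{-\beta d_{ij}/r_j}\le\gamma/K$. With (11), this gives
$$\mathbb E\sum_Sr(S)^2\le\sum_ir_i\Big(\frac f{1-\gamma}+\gamma f\Big)\le Kf^2\Big(1+\frac\tau2\Big).$$
By the definition of $\varphi_{k+1}$, at most $k$ pieces have $\mathrm{cut}(S)<\varphi_{k+1}|S|$. By the Cauchy–Schwarz and Jensen inequalities, the expected sum of $r(S)$ over these pieces is at most
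$$\sqrt{kKf^2(1+\tau/2)}=Kf\sqrt{\frac{1+\tau/2}{1+\tau}}\le Kf\Big(1-\frac\tau8\Big).$$
Every other piece has $\theta_S\,\mathrm{cut}(S)\ge\varphi_{k+1}r(S)/2$. Since $\sum_Sr(S)=Kf$,
$$\mathbb E\sum_S\theta_S\,\mathrm{cut}(S)\ge\frac{\tau\,\varphi_{k+1}Kf}{16}.\tag{13}$$

*Conclusion.* By (10), (12) and (13), every prior has a soft clustering of size at most $K$ with
$$\mathbb E_\pi V_Q(y)\le\frac{64(4+2\beta)}{\tau\,\varphi_{k+1}}\,\mathbb E_\pi\mathrm{cut}(y).$$
Apply Corollary 3.6 with $K$ and $\tau$ in place of $k$ and $\varepsilon$. Since $(1+\tau)^2\le1+\varepsilon$, (9) follows from (1).

If $\mathcal G$ excludes $H$, give each edge the length $d_{ij}$. For each value $\theta$, replace the Poisson labelings by the partition quoted above with $R=\gamma\theta$. Shortest-path distance is at least $d$, so any two points of a piece are near each other, and (13) still holds. Inequality (12) holds with $\beta=b_H/\gamma$. □

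### 5.2 OPTIMALITY

The logarithm in (9) is necessary, even with far more clusters. On the hypercube graph, $\mathrm{cut}(S)\ge|S|\log_2(n/|S|)$ (Harper, 1964), so $\varphi_{k+1}\ge\log_2(k+1)$. A coordinate labeling has cut $n/2$. By Lemma 4.2, every clustering with at most $\sqrt n$ clusters therefore has a labeling with
$$\mathrm{risk}_{\mathcal C}(y)\ge\frac18\ge\frac{\log_2(k+1)}4\cdot\frac{\mathrm{cut}(y)}{n\,\varphi_{k+1}}.$$

The quantity $\varphi_{k+1}$ is the right one on every graph. Guarantees proportional to the cut are standard when labels may be chosen (Guillory and Bilmes, 2009), and a fixed clustering nearly attains the best such guarantee.

**Corollary 5.3.** *Suppose some learner, possibly randomized and adaptive, requests at most $m\geq 1$ labels and makes at most $\kappa\,\mathrm{cut}(y)$ mistakes in expectation on every labeling $y$ of $\mathcal G$. Then a cluster learner with at most $3m$ clusters makes $O(\log 2m)\,\kappa\,\mathrm{cut}(y)$ mistakes in expectation on every $y$. On planar graphs the factor is $O(1)$.*

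**Proof** If $2m>n$, use singletons. Otherwise take $2m$ disjoint sets attaining $\varphi_{2m}$. On the labeling $y\equiv-1$ the learner almost surely makes no mistake. In that run, one of the sets, say $S$, receives no request with probability at least $\frac12$.

Now let $y$ be positive exactly on $S$. With probability at least $\frac12$ the run is unchanged, and the learner errs on all of $S$. Hence $|S|/2\le\kappa\,\mathrm{cut}(S)\le\kappa\varphi_{2m}|S|$, so $1/\varphi_{2m}\le2\kappa$. Apply Theorem 5.2 with $k=2m-1$ and $\varepsilon=\frac12$. □

### 5.3 TRANSDUCTIVE RISK ANALYSIS

Suppose instead that the $m$ labeled points are drawn uniformly without replacement, leaving a test set $\mathcal T$ of $u=n-m$ points. Let $\hat y$ copy to each cluster the label of a random labeled point in it, and predict arbitrarily on clusters with none. Let $\mathrm{risk}_{\mathcal T}(\hat y)$ be its fraction of mistakes on $\mathcal T$.

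**Corollary 5.4.** *For every $\mathcal G$ and $1\le k<n$ there is a clustering such that, for every labeling $y$,*
$$\mathbb E\,\mathrm{risk}_{\mathcal T}(\hat y)\le\frac nu\bigg(c_1\log(2k)\frac{\mathrm{cut}(y)}{n\,\varphi_{k+1}}+\frac km\bigg).\tag{14}$$

**Proof** Use Theorem 5.2 with $\varepsilon=1$. Given that a cluster is sampled, the copied point is uniform in it. A cluster holding a fraction $p$ of the points is missed with probability at most $(1-p)^m$, and $p(1-p)^m\le1/(em)$. The expected fraction of mistakes on $\mathcal X$ is therefore at most $\mathrm{risk}_{\mathcal C}(y)+2k/(em)$. □

#### 5.3.1 Comparison

The bounds of (Lever, 2010, Theorem 4.4) and (Hanneke, 2006) hold uniformly over classifiers, whereas (14) concerns one learner. In return, (14) can apply with far fewer labels. On the three-dimensional grid, $\varphi_{k+1}=\Omega((k/n)^{1/3})$. For a labeling with cut of order $n^{2/3}$ and $2\le m\le n/2$, taking $k\approx m^{3/4}$ gives risk $O(m^{-1/4}\log m)$, independently of $n$. Lever's bound and Hanneke's explicit bound remain above a constant until $m$ is of order $n^{2/3}$. On the path, which Lever identifies as a weak case for resistance clustering, the planar form of (14) gives $O(\sqrt{\mathrm{cut}(y)/m})$ for $m\le n/2$.

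In (Kwok et al., 2013, Lemma 3.1) a function of low energy is approximated by a step function, but the steps depend on the function. The closest published results we know which give one partition for all cuts are the partitions into expanders of (Oveis Gharan and Trevisan, 2014), with fast algorithms in (Sun et al., 2026). These normalize by degree, so we compare on regular graphs. They give at most $k$ parts whose induced subgraphs have expansion $\Omega(\varphi_{k+1}/k^2)$, or $\Omega(\varphi_{k+1}/k)$ under a constant-factor gap between $\varphi_k$ and $\varphi_{k+1}$. This implies (9) with $k^2$, respectively $k$, in place of $\log(2k)$. Their parts also have small outer boundary, which we do not claim.

No argument through the internal connectivity of the clusters can give (9) on all graphs. Take $k$ cliques of size $M\ge2k+2$ and $M$ further vertices, the $j$th of which is joined to the $j$th vertex of every clique. Among any $k+1$ disjoint sets, one has a strict majority in no clique. If it contains $s$ clique vertices and $s'$ others, its cut is at least $Ms/2+ks'-s\ge k(s+s')$. So $\varphi_{k+1}\ge k$.

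Now consider any partition of this graph into fewer than $M$ clusters. Some further vertex lies in a cluster which is not a singleton. If it has at most one neighbor there, let $S$ consist of that vertex. Otherwise the cluster meets two cliques, and we let $S$ be the smaller intersection. In both cases $S$ is at most half of the cluster and has at most $|S|$ edges to the rest of it. Some cluster thus has internal expansion at most $1\le\varphi_{k+1}/k$, although Theorem 5.2 loses only $\log(2k)$ on this graph.
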